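\documentclass[11pt,letterpaper]{article}

\usepackage[letterpaper,hmargin=1.25in,vmargin=1.3in]{geometry}
\usepackage{natbib}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bx}{{\bf x}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact posterior rates and coverage in misspecified models with log-concave priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the posterior obtained from a misspecified likelihood and an arbitrary log-concave prior, in finite or infinite dimension. Under two conditions on the likelihood ratios, the posterior risk equals, up to a constant factor, a deterministic number that involves only the prior, the design and the target parameter. The constant depends on none of these, nor on the sample size. Thus the wrong likelihood gives the same rate as a correctly specified normal regression, at every value of the parameter. The family of densities need not be compact or convex, no entropy condition is imposed, and the likelihood is not tempered. When the Kullback-Leibler divergence is strongly convex in the parameter, we also determine the location and spread of the posterior, and give a necessary and sufficient condition for inflated credible balls to cover the target. The results hold for both $i.i.d.$ and independent non-identically distributed ($i.n.i.d.$) responses. They apply to Bayesian quantile regression without moment conditions, and they can fail there for a mixture of two log-concave priors.
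\end{abstract}

\section{Introduction}

A working likelihood is often chosen for the parameter that it identifies, with no claim that it describes the data. In Bayesian quantile regression, for instance, the response $Y_i$ is given an asymmetric Laplace density located at $\theta(\bx_i)$, because the Kullback-Leibler (KL) divergence from the truth is then smallest when $\theta$ is the conditional quantile function $\theta^*$. The user of such a model would like to know what is lost by getting the rest of the distribution wrong. Does the posterior approach $\theta^*$ as fast as it would in a correct model with the same prior? Does its spread reflect its error? In a fixed finite dimension, both answers are yes up to a constant factor, by \citet{KV12}. In infinite dimension even consistency can fail \citep{GL07,GO17}.

In this paper we answer both questions for every log-concave prior $\Pi$. Let $d$ be an $L_2$ distance and put
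\begin{equation}
\label{eq:nu}
d\nu_n(\theta)\propto e^{-n d^2(\theta,\theta^*)/2}\,d\Pi(\theta),\qquad
R_n=\int d^2(\theta,\theta^*)\,d\nu_n,\qquad
V_n=\frac12\iint d^2(\theta,\theta')\,d\nu_n\,d\nu_n .
\end{equation}
The probability measure $\nu_n$ is the posterior that a normal likelihood would give on noiseless data. It involves neither the working densities nor the error distribution. Under two conditions on the likelihood ratios, we prove that the actual posterior $\Pi_n$ satisfies
\[
R_n/C\ \le\ E\int d^2(\theta,\theta^*)\,d\Pi_n\ \le\ CR_n ,
\]
where $C$ does not depend on the prior, the dimension, the design or $n$. If the KL divergence is strongly convex in $\theta$, the posterior variance has the same order as the variance obtained on replacing the log-likelihood by its expectation. Moreover, credible balls inflated by a bounded factor cover $\theta^*$ if and only if $R_n/V_n$ is bounded. So the prior alone decides the rate and the coverage at a given $\theta^*$.

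Earlier general results under misspecification give consistency or upper bounds on the rate. They assume convexity of the family of densities, entropy bounds, sieves or summability of the prior \citep{KV06,Sh09,DW13,RSM15}. \citet{SR14} prove sup-norm consistency for $i.n.i.d.$ responses when the parameter space is compact, and \citet{SR18} obtain rates for quantile regression under a local entropy condition. Entropy conditions can be avoided by raising the likelihood to a small power \citep{Zh06,BPY19,SM23}, but the admissible powers depend on the unknown truth. For correctly specified models, \citet{VZ08} and \citet{Ca08} give upper and lower bounds with Gaussian priors, and \citet{ADH21} give upper bounds with products of exponential power laws. \citet{SS26} obtain upper bounds in misspecified nonlinear inverse problems. The link between bias and coverage was worked out in the conjugate Gaussian model by \citet{KVZ11}. Non-conjugate models are treated by \citet{RS20} for sieve priors, and by \citet{SP19} through a Gaussian approximation. We know of no earlier two-sided result on rates or coverage for general log-concave priors under misspecification. An analogue for a point estimator is the characterization by \citet{Ch14} of the error of least squares over an arbitrary convex set.

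Our starting point is the Cauchy-Schwarz argument by which \citet{SR14} bound the integrated likelihood ratio over a small set. It uses only expected likelihood ratios, so the set needs to be small only in $L_2$. We show that every log-concave measure has a partition into such sets that meets the summability condition of \citet{Wa04} and \citet{DW13}, for any exponent and with bounds free of the dimension. The proof uses a random projection, a strategy due to \citet{Pa06} and \citet{MMP19}, who applied it to moments and to centroid bodies. We partition $\nu_n$ instead of the prior, and this is what makes the upper bound sharp. The lower bounds combine a comparison of prior masses, as in \citet{Ca08}, with two variance inequalities.

Section \ref{seciid} treats $i.i.d.$ responses and Section \ref{secinid} treats $i.n.i.d.$ responses, each with quantile regression as the example. The proofs of the two main propositions are in Section \ref{secproofs}.

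\section{The i.i.d. case}
\label{seciid}

Let $Y_1,\dots,Y_n$ be $i.i.d.$, and write $P_0$ and $E$ for probability and expectation under their true law. The model is a jointly measurable family of positive densities $\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a closed convex subset of a separable Banach space $\mathcal B$. Distances are measured by $d(\theta,\theta')=\|J(\theta-\theta')\|$, where $J$ is a bounded linear map from $\mathcal B$ into a separable Hilbert space. The posterior is
\[
d\Pi_n(\theta)\propto\prod_{i=1}^n f_\theta(Y_i)\,d\Pi(\theta).
\]
All our bounds hold for each $n$, so the prior and the model may change with $n$.

\begin{assumption}
\label{a:prior}
The prior $\Pi$ is a log-concave probability measure on $\Theta$, that is, $\Pi(sA+(1-s)B)\ge\Pi(A)^s\Pi(B)^{1-s}$ for compact $A,B$ and $0<s<1$. Also, $J\theta$ is not $\Pi$-almost surely constant.
\end{assumption}

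This covers Gaussian processes and series with independent Laplace or uniform coefficients. It also covers any of these conditioned to be bounded, monotone or convex. The next assumption is a quantitative form of continuity of the expected likelihood ratio, and the one after it relates $d$ to the KL divergence.

\begin{assumption}
\label{a:ratio}
There is $v\ge1$ such that, for all $\theta,\theta'\in\Theta$, the variable $W=\log(f_\theta/f_{\theta'})(Y_1)$ is integrable and
$Ee^{\lambda(W-EW)}\le e^{v\lambda^2d^2(\theta,\theta')/2}$ for $|\lambda|\le2$.
\end{assumption}

\begin{assumption}
\label{a:KL}
There are $\theta^*\in\Theta$ and $\kappa\in(0,1]$ such that $K(\theta):=E\log(f_{\theta^*}/f_\theta)$ satisfies
\[
\frac{\kappa}{2}\,d^2(\theta,\theta^*)\le K(\theta)\le\frac1{2\kappa}\,d^2(\theta,\theta^*),\qquad\theta\in\Theta.
\]
\end{assumption}

We impose no relation between $v$ and $\kappa$, so $E(f_\theta/f_{\theta^*})$ may exceed one. We also do not ask that $\theta^*$ be in the support of $\Pi$. From now on, $C$ denotes a constant that depends only on $(\kappa,v)$ and may change from line to line.

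We will analyze the posterior around two different centers, so we first isolate the structure that is used. Let $\Omega\subset\mathcal B$ be a closed convex set containing $0$, and let $|x|$ be a positive multiple of $\|Jx\|$. Consider a measure $\Lambda$, a measurable function $U$ and a jointly measurable random function $\xi$ on $\Omega$. We call the triple $(\Lambda,U,\xi)$ \emph{regular}, with constants $(\kappa,v)$, if the following hold.
\begin{itemize}
\item[(R1)] For every $\beta>0$, the measure $e^{-\beta|x|^2/2}d\Lambda$ is log-concave, with total mass $Z(\beta)\in(0,\infty)$. Also, $Jx$ is not $\Lambda$-almost everywhere constant.
\item[(R2)] $\kappa|x|^2/2\le U(x)\le|x|^2/(2\kappa)$ for all $x$.
\item[(R3)] $\xi(0)=0$, and $Ee^{\lambda\{\xi(x)-\xi(x')\}}\le e^{v\lambda^2|x-x'|^2/2}$ for all $x,x'$ and $|\lambda|\le2$.
\end{itemize}
For such a triple, define
\begin{gather*}
N(A)=\int_Ae^{\xi-U}d\Lambda,\qquad Q(A)=\frac{N(A)}{N(\Omega)},\qquad d\nu=\frac{e^{-|x|^2/2}}{Z(1)}\,d\Lambda,\\
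R=\int|x|^2d\nu,\qquad V=\frac12\iint|x-x'|^2\,d\nu\,d\nu .
\end{gather*}
Note that $0<V\le R$. The first proposition takes the place of compactness.

\begin{proposition}
\label{p:partition}
For every $a\in(0,1)$ there is a constant $C_a$ with the following property. Let $\nu$ be any log-concave probability measure on $\mathcal B$ with $V=\frac12\iint|x-x'|^2d\nu\,d\nu\in(0,\infty)$. Then there are disjoint Borel sets $A_1,A_2,\dots$ of total measure one such that
\[
\sup_{x,x'\in A_j}|x-x'|^2\le C_aV\ \text{ for all } j,\qquad\text{and}\qquad\sum_j\nu(A_j)^a\le C_a .
\]
\end{proposition}

The second proposition uses this partition to compare the random measure $Q$ with the deterministic measure $\nu$.

\begin{proposition}
\label{p:compare}
For a regular triple, $0<N(\Omega)<\infty$ almost surely, and the following hold.
\begin{itemize}
\item[(a)] $EQ(A)\le e^{C(1+R)}\nu(A)^{1/C}$ for every Borel set $A$.
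\item[(b)] $EQ(|x|^2>tR)\le e^{-(1+R)\sqrt t/C}$ for $t\ge C$. In particular, $E\int|x|^2dQ\le CR$.
\item[(c)] $EQ(|x|^2\le\delta R)\le C\delta^{1/C}e^{-R/C}$ for $0<\delta\le1/C$.
\item[(d)] $E(Q\times Q)(|x-x'|^2\le\delta V)\le e^{C(1+R)}\delta^{(1+V)/C}$ for $0<\delta\le1$.
\item[(e)] Let $\gamma,\epsilon\in(0,1)$, $T\ge1$ and $R\le TV$. There is $L=L(\kappa,v,\gamma,\epsilon,T)$ such that, with probability at least $1-\epsilon$, the radius $r$ of every $|\cdot|$-ball of $Q$-measure at least $\gamma$ satisfies $\int|x|^2dQ\le L^2r^2$.
\end{itemize}
\end{proposition}

Both propositions are proved in Section \ref{secproofs}. They give the exact rate in terms of the quantities in \eqref{eq:nu}.

\begin{theorem}
\label{t:rate}
Under assumptions \ref{a:prior} to \ref{a:KL},
\begin{itemize}
\item[(a)] $R_n/C\le E\int d^2(\theta,\theta^*)\,d\Pi_n\le CR_n$.
\item[(b)] $E\,\Pi_n\big(R_n/t\le d^2(\theta,\theta^*)\le tR_n\big)\ge1-Ct^{-1/C}e^{-nR_n/C}$ for all $t\ge C$.
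\item[(c)] $E\,\Pi_n(A)\le e^{C(1+nR_n)}\nu_n(A)^{1/C}$ for every Borel set $A\subset\Theta$.
\end{itemize}
\begin{proof}
Put $x=\theta-\theta^*$ and $|x|^2=nd^2(\theta,\theta^*)$. Let $\Lambda$ be the prior law of $x$, and set
\[
U=nK(\theta),\qquad\xi=\sum_{i=1}^n\log\frac{f_\theta(Y_i)}{f_{\theta^*}(Y_i)}+nK(\theta).
\]
The three assumptions and independence show that this triple is regular. Here $Q$ and $\nu$ are the translates of $\Pi_n$ and $\nu_n$, while $R=nR_n$ and $V=nV_n$. Part (c) is proposition \ref{p:compare}(a). Part (b) and the upper bound in (a) follow from proposition \ref{p:compare}(b) and (c). For the lower bound in (a), fix $t$ so that the right side of (b) is at least $1/2$.
\end{proof}
\end{theorem}

Since the KL divergence of $\nu_n$ from $\Pi$ is nonnegative,
\[
R_n\le-\frac2n\log\int e^{-nd^2(\theta,\theta^*)/2}d\Pi\le\epsilon^2-\frac2n\log\Pi\big(d(\theta,\theta^*)\le\epsilon\big)\quad\text{for all }\epsilon>0.
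\]
So the usual prior mass rate is an upper bound for $R_n$. It need not be of the right order: in a parametric model it has an extra factor $\log n$.

When $R_n$ is mostly bias, the posterior is much narrower than its distance from $\theta^*$. To describe it on this finer scale we need one more assumption. It concerns only the expected log-likelihood, so the posterior need not be log-concave.

\begin{assumption}
\label{a:convex}
The function $K(\theta)-\kappa d^2(\theta,\theta^*)/2$ is convex and continuous on $\Theta$.
\end{assumption}

Define the population posterior, its mean and its variance by
\[
d\bar\Pi_n\propto e^{-nK(\theta)}d\Pi,\qquad\bar\theta_n=\int\theta\,d\bar\Pi_n,\qquad S_n=\int d^2(\theta,\bar\theta_n)\,d\bar\Pi_n .
\]
Let $\hat\theta_n$ be the posterior mean. Both means exist, because a norm has exponential tails under a log-concave measure and theorem \ref{t:rate}(c) passes this on to $E\Pi_n$. Fix a level $\gamma\in(0,1)$, and let $r_n$ be the smallest $r$ with $\Pi_n(d(\theta,\hat\theta_n)\le r)\ge\gamma$.

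\begin{theorem}
\label{t:spread}
Under assumptions \ref{a:prior} to \ref{a:convex},
\[
E\,d^2(\hat\theta_n,\bar\theta_n)\le CS_n\qquad\text{and}\qquad S_n/C\le E\int d^2(\theta,\hat\theta_n)\,d\Pi_n\le CS_n .
\]
Further, for each $\epsilon\in(0,1)$ there is $L=L(\kappa,v,\gamma,\epsilon)$ such that $P_0\{d(\hat\theta_n,\bar\theta_n)\le Lr_n\}\ge1-\epsilon$.
\begin{proof}
This time put $x=\theta-\bar\theta_n$ and $|x|^2=n\kappa d^2(\theta,\bar\theta_n)$. Take $d\Lambda=e^{|x|^2/2-nK(\theta)}d\Pi$ and $U=|x|^2/2$. Let $\xi$ be $\sum_i\log(f_\theta/f_{\bar\theta_n})(Y_i)$ minus its expectation.

The function $d^2(\theta,\bar\theta_n)-d^2(\theta,\theta^*)$ is affine in $J\theta$. Hence the exponent in $d\Lambda$ is concave and continuous by assumption \ref{a:convex}, and it is bounded above by an affine function of $|x|$ by assumption \ref{a:KL}. This gives (R1). So the triple is regular with constants $(1,v/\kappa)$. Now $Q$ and $\nu$ are the translates of $\Pi_n$ and $\bar\Pi_n$, and $R=V=n\kappa S_n$.

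Both upper bounds follow from proposition \ref{p:compare}(b) and the identity
\[
\int d^2(\theta,\bar\theta_n)\,d\Pi_n=d^2(\hat\theta_n,\bar\theta_n)+\int d^2(\theta,\hat\theta_n)\,d\Pi_n .
\]
In proposition \ref{p:compare}(d), choose $\delta$ with $e^C\delta^{1/C}=1/2$. Since $R=V$, the bound there is at most $1/2$. Therefore $E\,\frac12\iint|x-x'|^2dQ\,dQ\ge\delta V/4$, which is the lower bound. The last claim is proposition \ref{p:compare}(e) with $T=1$.
\end{proof}
\end{theorem}

Thus one inflation factor, common to all log-concave priors and all sample sizes, turns the credible ball into a confidence set for $\bar\theta_n$. Whether it also covers $\theta^*$ can be read from $\nu_n$, whose squared bias is $R_n-V_n$.

\begin{theorem}
\label{t:cover}
Let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] Under assumptions \ref{a:prior} to \ref{a:KL}, for every $T\ge1$ there is $L=L(\kappa,v,\gamma,\epsilon,T)$ such that $R_n\le TV_n$ implies $P_0\{d(\hat\theta_n,\theta^*)\le Lr_n\}\ge1-\epsilon$.
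\item[(b)] Under assumptions \ref{a:prior} to \ref{a:convex}, for every $L>0$ there is $T=T(\kappa,v,\gamma,\epsilon,L)$ such that $R_n\ge TV_n$ implies $P_0\{d(\hat\theta_n,\theta^*)\le Lr_n\}\le\epsilon$.
\end{itemize}
In particular, under all four assumptions with fixed $(\kappa,v)$, the sequence $d(\hat\theta_n,\theta^*)/r_n$ is bounded in probability if and only if $R_n/V_n$ is bounded.
\begin{proof}
Part (a) is proposition \ref{p:compare}(e) for the triple of theorem \ref{t:rate}.

For (b), we first show that for every $\eta>0$ there is $T$ such that $R_n\ge TV_n$ implies $S_n\le\eta R_n$. We use lemma \ref{l:tilt} of Section \ref{secproofs}. Suppose $S_n>\eta R_n$. The set $\{d^2(\theta,\theta^*)\le8R_n\}$ has $\nu_n$-measure at least $7/8$. On this set, assumption \ref{a:KL} and lemma \ref{l:tilt}(i), for the triple of theorem \ref{t:rate}, give
\[
\frac{d\nu_n}{d\bar\Pi_n}\le e^{nK(\theta)}\frac{Z(\kappa)}{Z(1)}\le e^{5nR_n/\kappa}.
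\]
By lemma \ref{l:tilt}(iii), for the triple of theorem \ref{t:spread},
\[
(\nu_n\times\nu_n)\big(d^2(\theta,\theta')\le\delta S_n\big)\le\frac14+e^{10nR_n/\kappa}(C_0\delta)^{(1+n\kappa S_n)/4}.
\]
This is at most $1/2$ if $C_0\delta=\min\{4^{-4},e^{-40/(\kappa^2\eta)}\}$. Then $V_n\ge\delta S_n/4>\delta\eta R_n/4$. So $T=4/(\delta\eta)$ has the required property.

Let $D=\int d^2(\theta,\hat\theta_n)\,d\Pi_n$. Markov's inequality gives $r_n^2\le D/(1-\gamma)$. So, on the event that $d(\hat\theta_n,\theta^*)\le Lr_n$,
\[
\int d^2(\theta,\theta^*)\,d\Pi_n\le L'D,\qquad\text{where } L'=1+L^2/(1-\gamma).
\]
By theorem \ref{t:rate}(b), there is $t=t(\kappa,v,\epsilon)$ such that the left side is at least $R_n/(2t)$ with probability at least $1-\epsilon/2$. If $R_n\ge TV_n$, theorem \ref{t:spread} gives $P_0\{L'D\ge R_n/(2t)\}\le2tL'C\eta$. Choose $\eta$ to make this at most $\epsilon/2$.
\end{proof}
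\end{theorem}

\subsection{Example: Bayesian quantile regression with random covariates.}
\label{eg1}

Let the observations be $i.i.d.$ pairs $({\bf X}_i,Y_i)$, where ${\bf X}_i$ has law $G$ on a compact metric space $\mathcal X$. Let $\Theta$ be the set of continuous functions from $\mathcal X$ to $[-M,M]$, and let $d$ be the $L_2(G)$ distance. Following \citet{YM01}, the working density of $Y$ given $\bx$ is $f_{\theta(\bx)}$, where
\begin{equation}
\label{eq:ald}
f_t(y)=\frac{\tau(1-\tau)}{\sigma}\exp\Big\{-\frac{(y-t)(\tau-1_{\{y\le t\}})}{\sigma}\Big\}
\end{equation}
is the asymmetric Laplace density (ALD) with a fixed scale $\sigma>0$. Suppose the true conditional law has distribution function $F_\bx$, density $p_{0\bx}$ and $\tau$th quantile $\theta_0(\bx)$, with $\theta_0\in\Theta$. Suppose also that, for positive constants $\underline p,\bar p,\Delta$ and all $\bx$,
\begin{equation}
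\label{eq:density}
p_{0\bx}(y)\le\bar p\ \text{ for all }y,\qquad p_{0\bx}(y)\ge\underline p\ \text{ for }|y-\theta_0(\bx)|\le\Delta .
\end{equation}

Here $|W|\le|\theta({\bf X})-\theta'({\bf X})|/\sigma\le2M/\sigma$. The inequality $e^u\le1+u+u^2e^{|u|}/2$ then gives assumption \ref{a:ratio} with $v=\max\{1,\sigma^{-2}e^{8M/\sigma}\}$. Next,
\begin{equation}
\label{eq:knight}
E\Big[\log\frac{f_{\theta_0(\bx)}(Y)}{f_t(Y)}\,\Big|\,{\bf X}=\bx\Big]=\frac1\sigma\int_{\theta_0(\bx)}^t\{F_\bx(s)-\tau\}\,ds .
\end{equation}
For $|s|\le M$, the ratio $\{F_\bx(s)-\tau\}/\{s-\theta_0(\bx)\}$ lies between $\underline p\min\{1,\Delta/(2M)\}$ and $\bar p$. So assumption \ref{a:KL} holds with $\theta^*=\theta_0$. Assumption \ref{a:convex} holds as well if $p_{0\bx}\ge\underline p$ on $[-M,M]$. The theorems therefore apply for every log-concave prior on $\Theta$ and every $\sigma$, and $Y$ need not have any moments.

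\section{The i.n.i.d. case}
\label{secinid}

Now let $\bx_1,\dots,\bx_n$ be arbitrary non-random points of a compact metric space $\mathcal X$, and let $Y_i\sim p_{0\bx_i}$ be independent. Write $E_\bx$ for expectation under $p_{0\bx}$. Let $\{f_t:t\in I\}$ be a jointly measurable family of positive densities, where $I$ is a closed interval that may be unbounded. The model is $Y_i\sim f_{\theta(\bx_i)}$, and $\Theta$ is the set of all continuous functions from $\mathcal X$ to $I$. Priors on $I^n$ are included by taking $\mathcal X=\{1,\dots,n\}$. We use
\[
d_n^2(\theta,\theta')=\frac1n\sum_{i=1}^n\{\theta(\bx_i)-\theta'(\bx_i)\}^2
\]
in place of $d^2$, including in \eqref{eq:nu}. The conditions on the model become one-dimensional. They are required at each design point $\bx$.

\begin{assumption}
\label{b:prior}
$\Pi$ is a log-concave probability measure on $\Theta$ under which the vector $(\theta(\bx_i))_{i\le n}$ is not almost surely constant.
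\end{assumption}

\begin{assumption}
\label{b:ratio}
There is $v\ge1$ such that, for $t,t'\in I$, the variable $W=\log(f_t/f_{t'})$ is integrable and $E_\bx e^{\lambda(W-E_\bx W)}\le e^{v\lambda^2(t-t')^2/2}$ for $|\lambda|\le2$.
\end{assumption}

\begin{assumption}
\label{b:KL}
There are $\theta^*\in\Theta$ and $\kappa\in(0,1]$ such that, for $t\in I$,
\[
\frac\kappa2\{t-\theta^*(\bx)\}^2\le K_\bx(t):=E_\bx\log\frac{f_{\theta^*(\bx)}}{f_t}\le\frac1{2\kappa}\{t-\theta^*(\bx)\}^2 .
\]
\end{assumption}

\begin{assumption}
\label{b:convex}
The function $K_\bx(t)-\kappa t^2/2$ is convex and continuous on $I$.
\end{assumption}

\begin{theorem}
\label{t:inid}
Theorems \ref{t:rate}, \ref{t:spread} and \ref{t:cover} hold for $i.n.i.d.$ responses, with $d=d_n$, with $K(\theta)=n^{-1}\sum_iK_{\bx_i}(\theta(\bx_i))$, and with assumptions \ref{b:prior} to \ref{b:convex} in place of assumptions \ref{a:prior} to \ref{a:convex} respectively. The constants do not depend on the design.
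\begin{proof}
Take $\mathcal B=C(\mathcal X)$ and $J\theta=n^{-1/2}(\theta(\bx_i))_{i\le n}$. Averaging over $i$ shows that $K$ has the properties in assumptions \ref{a:KL} and \ref{a:convex}. Multiplying the bounds of assumption \ref{b:ratio} over $i$ gives (R3) for both triples. The proofs in Section \ref{seciid} used nothing else about the model.
\end{proof}
\end{theorem}

For the normal family $f_t=N(t,1)$ with $I=\mathbb R$, assumptions \ref{b:ratio} to \ref{b:convex} hold with $\kappa=1$ whenever the errors $Y_i-\theta^*(\bx_i)$ are centered and uniformly sub-Gaussian. This includes the correctly specified normal regression. Hence every model that satisfies assumptions \ref{b:ratio} and \ref{b:KL} has, within a factor $C$, the posterior risk of that regression with the same prior, design and $\theta^*$.

For series priors the rate is explicit. Let $\phi_1,\dots,\phi_k$ be orthonormal for $d_n$, and let $\theta^*=\sum_ja_j\phi_j$ at the design points. Under the prior, let $\theta=\sum_js_j\zeta_j\phi_j$ with $s_j>0$ and $i.i.d.$ $\zeta_j$. For standard normal $\zeta_j$,
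\[
V_n=\sum_j\frac{s_j^2}{1+ns_j^2},\qquad R_n=V_n+\sum_j\frac{a_j^2}{(1+ns_j^2)^2}.
\]
For standard Laplace $\zeta_j$, up to universal constants,
\[
R_n\asymp\sum_j\Big[\min\Big\{s_j^2,\frac1n\Big\}+\min\Big\{a_j^2,\frac1{n^2s_j^2}\Big\}\Big].
\]
Indeed, the second term is the squared distance from $a_j$ to the mode of the $j$th coordinate under $\nu_n$, and the mode is within $\sqrt3$ standard deviations of the mean. The variance is at most $1/n$, and it has the order of the first term unless the second exceeds $1/(4n)$.

When $I$ is bounded, consistency has a complete description.

\begin{corollary}
\label{c:consistency}
Let $I=[-M,M]$, and let assumptions \ref{b:prior} to \ref{b:KL} hold for all $n$ with the same $(\kappa,v)$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Pi_n(d_n(\theta,\theta^*)>\epsilon)\to0$ in probability for every $\epsilon>0$.
\item[(ii)] $\Pi_n(d_n(\theta,\theta^*)>\epsilon)\to0$ almost surely for every $\epsilon>0$.
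\item[(iii)] $R_n\to0$.
\item[(iv)] $n^{-1}\log\Pi(d_n(\theta,\theta^*)\le\epsilon)\to0$ for every $\epsilon>0$.
\end{itemize}
\begin{proof}
Clearly (ii) implies (i). Since $d_n\le2M$, (i) implies (iii) by theorem \ref{t:rate}(a). Lemma \ref{l:tilt}(ii) gives $\nu_n(d_n>\epsilon)\le e^{nR_n-n\epsilon^2/4}$. So (iii) implies (ii) by theorem \ref{t:rate}(c) and the Borel-Cantelli lemma.

Let $H_n=-2n^{-1}\log\int e^{-nd_n^2(\theta,\theta^*)/2}d\Pi$. By lemma \ref{l:tilt}(i),
\[
R_n\le H_n\le\int_0^1\min\{4M^2,R_n/\beta^2\}\,d\beta\le4M\sqrt{R_n}.
\]
Finally, $H_n\to0$ is equivalent to (iv), because
\[
e^{-n\epsilon^2/2}\,\Pi(d_n\le\epsilon)\le e^{-nH_n/2}\le\Pi(d_n\le\epsilon)+e^{-n\epsilon^2/2}.\qedhere
\]
\end{proof}
\end{corollary}

For a fixed prior with $\theta^*$ in its sup-norm support, condition (iv) holds for every design.

\subsection{Example: Bayesian nonlinear quantile regression.}
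\label{eg2}

Take the ALD \eqref{eq:ald} with $I=[-M,M]$, and suppose that $\theta_0\in\Theta$ and \eqref{eq:density} holds. The variable $\log(f_t/f_{t'})$ ranges over an interval of length $|t-t'|/\sigma$. So Hoeffding's lemma gives assumption \ref{b:ratio} with $v=\max\{1,1/(4\sigma^2)\}$. By \eqref{eq:knight}, assumption \ref{b:KL} holds with $\theta^*=\theta_0$, and assumption \ref{b:convex} holds if $p_{0\bx}\ge\underline p$ on $[-M,M]$. Thus $\sqrt{R_n}$ is the exact rate of the ALD posterior for every log-concave prior and every design. Theorem \ref{t:rate} remains valid when $\sigma$ is estimated, or given an independent prior, within a fixed interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. We verify this at the end of Section \ref{secproofs}.

The constants must depend on $M$. For example, let $n=\sigma=1$ and $\theta_0=0$, and take a prior density proportional to $e^{2t}$ on $[0,M]$. Then $R_1$ is bounded in $M$, but the posterior density is increasing, so its risk is at least $M^2/3$. The next result removes the bound on $\theta$ under a condition on $\nu_n$. It also gives consistency in the sup-norm, the topology considered by \citet{SR14}.

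\begin{corollary}
\label{c:unbounded}
Take the ALD with $I=\mathbb R$. Let $\theta_0$ be continuous, and let assumption \ref{b:prior} and \eqref{eq:density} hold. Suppose that, for every $\epsilon>0$,
\begin{equation}
\label{eq:local}
\frac{-\log\nu_n(\|\theta-\theta_0\|_\infty>\epsilon)}{1+nR_n}\to\infty .
\end{equation}
Then, in probability, $\Pi_n(\|\theta-\theta_0\|_\infty>\epsilon)\to0$ for every $\epsilon>0$, and
\[
\Pi_n\big(R_n/t_n\le d_n^2(\theta,\theta_0)\le t_nR_n\big)\to1\quad\text{whenever }t_n\to\infty .
\]
Further, $d_n(\hat\theta_n,\theta_0)/r_n$ is bounded in probability if and only if $R_n/V_n$ is bounded.
\begin{proof}
We use facts (F2) and (F3) of Section \ref{secproofs}. Put $q=\|\theta-\theta_0\|_\infty$, and use a prime for objects computed from the prior conditioned on $\{q\le\Delta\}$. After subtracting $\theta_0$, the primed model satisfies assumptions \ref{b:ratio} to \ref{b:convex} with $I=[-\Delta,\Delta]$.

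By (F2) and the Cauchy-Schwarz inequality, conditioning a log-concave measure on a set of probability $1-o(1)$ changes the second moment of a seminorm by a factor $1+o(1)$. Hence $R_n'/R_n\to1$ and $V_n'/V_n\to1$. Theorem \ref{t:rate}(c) and \eqref{eq:local} now give $E\Pi_n'(q>\epsilon)\to0$.

The ALD posterior $\Pi_n$ is log-concave. So (F2) gives $\Pi_n(q>3\epsilon)\le\Pi_n(q>\epsilon)^2$, that is,
\[
\Pi_n(q>\epsilon)\,\Pi_n(q\le\epsilon)\le\Pi_n(\epsilon<q\le3\epsilon).
\]
For $3\epsilon\le\Delta$ this yields $\Pi_n(q>\epsilon)\le\Pi_n'(q>\epsilon)/\Pi_n'(q\le\epsilon)\to0$. Thus $\Pi_n$ is $\Pi_n'$ up to a set of vanishing mass, and the rate follows from theorem \ref{t:rate}(b).

For a log-concave posterior with variance $D$, (F3) and Markov's inequality show that $r_n^2/D$ lies between two positive constants depending only on $\gamma$. Also,
\[
1+\frac{d_n^2(\hat\theta_n,\theta_0)}{D}=\frac1D\int d_n^2(\theta,\theta_0)\,d\Pi_n .
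\]
Replacing $\Pi_n$ by $\Pi_n'$ changes the right side by a factor tending to one in probability. The last claim therefore follows from theorem \ref{t:cover}.
\end{proof}
\end{corollary}

By (F2), condition \eqref{eq:local} holds if $(1+nR_n)\int\|\theta-\theta_0\|_\infty\,d\nu_n\to0$. We do not claim that it is necessary. Our two-sided bounds are for $d$ and $d_n$ only.

Finally, the results do not extend even to a mixture of two log-concave priors. The mechanism is that of \citet{GL07}. Let $\sigma=1$ and $\mathcal X=\{1,\dots,n\}$, with $\bx_i=i$. Let the $Y_i$ have a common bounded continuous density $p_0$ with $\tau$th quantile $0$ and $0<p_0(0)<\tau(1-\tau)$. Give equal prior weight to the point $0$ and to the uniform law on $[-a,a]^n$. Then $R_n\to0$ exponentially fast.

The Bayes factor in favor of the uniform component is $\prod_i(1+B_i)$, where
\[
B_i=\frac1{2a}\int_{-a}^a\frac{f_t(Y_i)}{f_0(Y_i)}\,dt-1 .
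\]
For $|t|\le a$, the variable $\log(f_t/f_0)(Y)$ is bounded by $|t|$ and equals $t(\tau-1_{\{Y\le0\}})$ when $|Y|>a$. By \eqref{eq:knight}, its mean is $-p_0(0)t^2/2+o(t^2)$. Hence, as $a\to0$,
\[
EB_i=\frac{a^2}{6}\{\tau(1-\tau)-p_0(0)\}+o(a^2),\qquad EB_i^2=O(a^3).
\]
So $E\log(1+B_i)>0$ for small $a$, and the posterior weight of the uniform component tends to one almost surely. Within that component, each coordinate has posterior density at least $e^{-2a}/(2a)$. Therefore $\liminf_n\int d_n^2(\theta,0)\,d\Pi_n\ge e^{-2a}a^2/3$, and the posterior is inconsistent.

\section{Details of proofs}
\label{secproofs}

Log-concavity of a finite measure is preserved by products, by continuous affine maps, and by multiplication by an integrable upper semicontinuous log-concave function. In finite dimension, a measure is log-concave exactly when it has a log-concave density on an affine subspace \citep{Pr73,Bo74}. Call such a law \emph{$\beta$-uniformly log-concave} if its density times $e^{\beta\|y\|^2/2}$ is still log-concave. We use three further known facts.
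\begin{itemize}
\item[(F1)] If $X\in\mathbb R^k$ is $\beta$-uniformly log-concave, then $\Var\|X\|^2\le4E\|X\|^2/\beta$ \citep{BL76}. If $X$ is also symmetric about $0$, then $\Var\|X\|^2\le2E\|X\|^2/\beta$ \citep{CFM04}.
\item[(F2)] If $\mu$ is a log-concave probability measure and $q$ is a continuous seminorm, then $\mu(q>tr)\le\mu(q>r)^{(t+1)/2}$ for $r>0$ and $t\ge1$ \citep{LS93,Gu99}. This passes from $\mathbb R^k$ to $\mathcal B$ on writing $q$ as a countable supremum of absolute values of linear functionals. In particular, $\int q^4d\mu$ is at most a universal constant times $(\int q^2d\mu)^2$.
\item[(F3)] If $X\in\mathbb R^k$ is log-concave and not identically zero, then $P(\|X\|^2\le\delta E\|X\|^2)\le c_0\sqrt\delta$ for a universal $c_0$ \citep{CW01}.
\end{itemize}

\begin{proof}[Proof of proposition \ref{p:partition}]
Put $s=a/4$, $b=\sqrt2/s^2$ and $c=1/(2b^2)$. The main step is to show that, for every Borel set $A$ with $p:=\nu(A)>0$, some ball $B$ of squared radius $8b^4V$ satisfies
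\begin{equation}
\label{eq:heavy}
\nu(A\cap B)\ge c\,p^{1+a}.
\end{equation}

First let $g$ be a log-concave density on $\mathbb R^m$ with mode $y_0$, and let $h\le g/p$ be another density. Integrating $g(sy+(1-s)y_0)\ge g(y)^sg(y_0)^{1-s}$ over $y$ gives $\int g^s\le s^{-m}g(y_0)^{s-1}$. H\"older's inequality gives $1=(\int h)^{2-s}\le(\int h^2)^{1-s}\int h^s$. Also $\int h^s\le p^{-s}\int g^s$. Since $s\le1/2$, these combine to give
\begin{equation}
\label{eq:renyi}
\int h^2\ge(p^ss^m)^{1/(1-s)}g(y_0)\ge p^{2s}s^{2m}\int g^2 .
\end{equation}

Fix an orthonormal basis of the Hilbert space, and let $X_k\in\mathbb R^k$ consist of the first $k$ coordinates of $Jx$. We scale it so that $\|X_k\|\uparrow|x|$. Let $\Gamma$ be an $m\times k$ matrix, and let $\zeta$ be a standard normal vector in $\mathbb R^m$ independent of $x$. Let $g$ and $h$ be the densities of $\Gamma X_k+\sqrt V\zeta$ when $x\sim\nu$ and when $x\sim\nu_A:=\nu(\cdot\mid A)$, respectively. Then $g$ is log-concave and $h\le g/p$. Moreover,
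\[
\int g^2=(4\pi V)^{-m/2}\iint\exp\Big\{-\frac{\|\Gamma(X_k-X_k')\|^2}{4V}\Big\}\,d\nu\,d\nu ,
\]
and the same formula holds for $h$ with $\nu_A$. Average \eqref{eq:renyi} over matrices $\Gamma$ with independent standard normal entries, and let $k\to\infty$. This gives
\[
\iint\Big(1+\frac{|x-x'|^2}{2V}\Big)^{-m/2}d\nu_A\,d\nu_A\ \ge\ p^{2s}s^{2m}\iint\Big(1+\frac{|x-x'|^2}{2V}\Big)^{-m/2}d\nu\,d\nu\ \ge\ p^{2s}b^{-m},
\]
where the last step is Jensen's inequality.

Choose the integer $m\ge1$ with $b^{-m}<p^{2s}\le b^{1-m}$. The left side is then at least $b^{-2m}$. Its integrand is at most one, and it is at most $b^{-2m}/2$ when $|x-x'|^2>8b^4V$. Therefore
\[
(\nu_A\times\nu_A)(|x-x'|^2\le8b^4V)\ge b^{-2m}/2\ge c\,p^{4s}=c\,p^a ,
\]
and \eqref{eq:heavy} follows from Fubini's theorem.

Now construct the sets one at a time. Given $A_1,\dots,A_{j-1}$, let $A$ be the complement of their union and let $p_{j-1}=\nu(A)$. Stop if $p_{j-1}=0$. Otherwise take $A_j=A\cap B$, with $B$ as in \eqref{eq:heavy}. Then $A_j$ has squared diameter at most $32b^4V$, and $\nu(A_j)=p_{j-1}-p_j\ge c\,p_{j-1}^{1+a}$. Hence $p_j\to0$ and
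\[
\sum_j\nu(A_j)^a\le c^{a-1}\sum_j(p_{j-1}-p_j)\,p_{j-1}^{a^2-1}\le\frac1c\int_0^1p^{a^2-1}dp=\frac1{ca^2}.\qedhere
\]
\end{proof}

The next lemma collects the properties of $\nu$ that we need. It uses only (R1). For $\beta>0$, put $d\nu^\beta=e^{-\beta|x|^2/2}d\Lambda/Z(\beta)$ and $R(\beta)=\int|x|^2d\nu^\beta$. Part (iii) turns a variance bound along Gaussian tilts into a small ball bound; see \citet{BM26} for a related argument.

\begin{lemma}
\label{l:tilt}
There is a universal constant $C_0$ such that the following hold.
\begin{itemize}
\item[(i)] $(\log Z)'(\beta)=-R(\beta)/2$. The function $R(\beta)$ is nonincreasing and $\beta^2R(\beta)$ is nondecreasing. Consequently, $Z(b)\le Z(1)e^{R/(2b)}$ for $0<b\le1$.
\item[(ii)] $\nu(|x|^2>r)\le e^{R-r/4}$ for $r>0$, and $\nu(|x|^2>tR)\le e^{-(1+R)\sqrt t/8}$ for $t\ge8$.
\item[(iii)] For $\delta>0$, $\nu(|x|^2\le\delta R)\le(C_0\delta)^{1/2}$ and $(\nu\times\nu)(|x-x'|^2\le\delta V)\le(C_0\delta)^{(1+V)/4}$.
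\end{itemize}
\begin{proof}
Let $X_k$ be as above. For $0<b<\beta$, the measure $e^{b\|X_k\|^2/2}d\nu^\beta$ is proportional to $e^{-b(|x|^2-\|X_k\|^2)/2}d\nu^{\beta-b}$, which is finite and log-concave. Letting $b\uparrow\beta$ shows that $X_k$ is $\beta$-uniformly log-concave under $\nu^\beta$. By (R1), $|x|$ has all moments under $\nu^\beta$, and we may differentiate under the integral sign.

(i) Differentiation gives the formula for $(\log Z)'$, and also $R'(\beta)=-\frac12\Var_{\nu^\beta}|x|^2$. Applying (F1) to $X_k$ and letting $k\to\infty$ gives $-2R(\beta)/\beta\le R'(\beta)\le0$. This proves both monotonicity claims. Then $\log\{Z(b)/Z(1)\}\le\frac12\int_b^1R\beta^{-2}d\beta\le R/(2b)$.

(ii) By (i), $\int e^{|x|^2/4}d\nu=Z(1/2)/Z(1)\le e^R$, which gives the first bound. So $\nu(|x|^2>tR)\le e^{-tR/8}$ for $t\ge8$. Since $\nu(|x|>2\sqrt R)\le1/4$, (F2) also gives $\nu(|x|^2>tR)\le2^{-\sqrt t/2}$. The geometric mean of these two bounds gives the second claim.

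(iii) The first bound follows from (F3) for $X_k$ on letting $k\to\infty$. For the second, let $u=(X_k-X_k')/\sqrt2$ under $\nu\times\nu$. It is symmetric. It is also $1$-uniformly log-concave, being an orthogonal marginal of a $1$-uniformly log-concave vector. For $s\ge0$, let $w(s)$ be the mean of $\|u\|^2$ after tilting its law by $e^{-s\|u\|^2/2}$. The symmetric case of (F1) gives $w'(s)\ge-w(s)/(1+s)$. Hence $w(s)\ge w(0)/(1+s)$ and
\[
\iint e^{-s\|u\|^2/2}\,d\nu\,d\nu=\exp\Big\{-\frac12\int_0^sw\Big\}\le(1+s)^{-w(0)/2}.
\]
As $k\to\infty$, $w(0)\to V$. Markov's inequality with $s=1/\delta$ now bounds $(\nu\times\nu)(|x-x'|^2\le\delta V)$ by $(e\delta)^{V/2}$. By (F3), the same probability is at most $c_0\sqrt\delta$. Take the geometric mean and put $C_0=\max\{e,c_0^2\}$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of proposition \ref{p:compare}]
Rescale $\Lambda$ so that $Z(1)=1$.

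\medskip
\noindent\emph{The denominator.} Put $\beta=1/\kappa$ and $\Omega_0=\{|x|^2\le2R\}$. Since $R(\beta)\le R$, we have $\nu^\beta(\Omega_0)\ge1/2$. Let $\bar\xi$ be the average of $\xi$ under $\nu^\beta(\cdot\mid\Omega_0)$. By (R2), (R3) and Jensen's inequality,
\begin{equation}
\label{eq:denom}
N(\Omega)\ge\tfrac12Z(\beta)e^{\bar\xi},\qquad Ee^{-\lambda\bar\xi}\le e^{v\lambda^2R}\quad\text{for }0\le\lambda\le1.
\end{equation}
Jensen's inequality also gives $Z(\beta)\ge e^{-\beta R/2}$.

\medskip
\noindent\emph{The numerator.} Put $\alpha=\kappa/(8v)$, $b=\kappa/4$ and $a=\alpha b/2$. Take the sets $A_j$ of proposition \ref{p:partition} for $\nu$ and $a$, intersected with $\Omega$. Discard the empty ones and pick $x_j\in A_j$. These sets cover $\Omega$ up to a $\Lambda$-null set, and their squared diameters are at most $C_aR$.

For $B=A\cap A_j$, write $N(B)=e^{\xi(x_j)}\int_Be^{\xi(x)-\xi(x_j)-U(x)}d\Lambda$. As in \citet{SR14}, apply the Cauchy-Schwarz inequality and then Jensen's inequality, using $2\alpha\le1$:
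\begin{align*}
EN(B)^\alpha&\le\big(Ee^{2\alpha\xi(x_j)}\big)^{1/2}\Big(\int_BEe^{\xi(x)-\xi(x_j)}\,e^{-U(x)}d\Lambda\Big)^\alpha\\
&\le\Big(\int_B\exp\Big\{v\alpha|x_j|^2+\frac{vC_aR}2-\frac{\kappa|x|^2}2\Big\}d\Lambda\Big)^\alpha
\le e^{CR}\Big(\int_Be^{-b|x|^2}d\Lambda\Big)^\alpha .
\end{align*}
The last step uses $|x_j|^2\le2|x|^2+2C_aR$ and $2v\alpha=\kappa/4$. Next, $e^{-b|x|^2}\le(e^{-|x|^2/2})^b(e^{-b|x|^2/2})^{1-b}$. So H\"older's inequality and lemma \ref{l:tilt}(i) give
\[
\int_Be^{-b|x|^2}d\Lambda\le\nu(B)^bZ(b)^{1-b}\le e^{CR}\nu(B)^b .
\]
Thus $EN(B)^\alpha\le e^{CR}\nu(B)^{2a}\le e^{CR}\nu(A)^a\nu(A_j)^a$. Since $u\mapsto u^\alpha$ is subadditive, summing over $j$ gives
\begin{equation}
\label{eq:numer}
EN(A)^\alpha\le e^{C(1+R)}\nu(A)^a .
\end{equation}
By \eqref{eq:denom} and \eqref{eq:numer}, $0<N(\Omega)<\infty$ almost surely.

\medskip
\noindent\emph{Parts (a), (b) and (d).} Since $Q(A)\le1$, for $0<\lambda\le1$ we have
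\begin{equation}
\label{eq:ratio}
EQ(A)\le EQ(A)^{\lambda/2}\le\big\{EN(A)^\lambda\cdot EN(\Omega)^{-\lambda}\big\}^{1/2}.
\end{equation}
Taking $\lambda=\alpha$ and using \eqref{eq:denom} and \eqref{eq:numer} proves (a). By (a) and lemma \ref{l:tilt}(ii),
\[
EQ(|x|^2>tR)\le\exp\big\{(1+R)\big(C-\sqrt t/(8C)\big)\big\}\quad\text{for }t\ge8 .
\]
This gives the tail bound in (b), and integrating over $t$ gives the moment bound.

The proof of (a) used (R3) only for $|\lambda|\le1$. On $\Omega\times\Omega$, with squared seminorm $|x|^2+|x'|^2$, consider $\Lambda\times\Lambda$, $U(x)+U(x')$ and $\xi(x)+\xi(x')$. These satisfy (R1) and (R2). By the Cauchy-Schwarz inequality, they satisfy (R3) for $|\lambda|\le1$ with $2v$ in place of $v$. So (a) holds for $Q\times Q$ and $\nu\times\nu$. Now (d) follows from lemma \ref{l:tilt}(iii) and $V\le R$.

\medskip
\noindent\emph{Part (c).} Keep $\beta=1/\kappa$. By lemma \ref{l:tilt}(i),
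\[
\log\frac{Z(2\beta)}{Z(\beta)}\le-\frac12\int_\beta^{2\beta}\frac{R}{s^2}\,ds=-\frac{\kappa R}4 .
\]
Define $\delta_0$ by $(v/2+\beta)\delta_0=\kappa/8$, and let $B=\{|x|^2\le\delta R\}$ with $\delta\le\delta_0$. Since $U\ge0$,
\[
EN(B)\le e^{v\delta R/2}\Lambda(B)\le e^{(v/2+\beta)\delta R}Z(2\beta)\le e^{-\kappa R/8}Z(\beta).
\]
Use this and \eqref{eq:denom} in \eqref{eq:ratio}, with $\lambda=\kappa/(16v)$. The factors $Z(\beta)$ cancel, and
\[
EQ(B)\le\big\{2e^{-\lambda\kappa R/8+v\lambda^2R}\big\}^{1/2}\le2e^{-c_1R},\qquad\text{where }c_1=\lambda\kappa/32 .
\]
Part (a) and lemma \ref{l:tilt}(iii) give a second bound, $EQ(B)\le e^{C(1+R)}(C_0\delta)^{1/(2C)}$. Take the weighted geometric mean of the two, with weight $c_1/\{2(c_1+C)\}$ on the second. The resulting coefficient of $R$ in the exponent is $-c_1/2$, and (c) follows.

\medskip
\noindent\emph{Part (e).} By (b), $\int|x|^2dQ\le2CTV/\epsilon$ with probability at least $1-\epsilon/2$. Choose $\delta$ with $e^{CT}\delta^{1/C}=\epsilon\gamma^2/2$. Since $1+R\le T(1+V)$, part (d) and Markov's inequality show that
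\[
(Q\times Q)(|x-x'|^2\le\delta V)<\gamma^2
\]
with probability at least $1-\epsilon/2$. On this event, every ball of $Q$-measure at least $\gamma$ has $4r^2>\delta V$. So $L^2=8CT/(\epsilon\delta)$ suffices.
\end{proof}

It remains to verify the claim in Section \ref{eg2} about an unknown scale $\sigma\in[\sigma_0,\sigma_1]$. Take the triple of theorem \ref{t:rate} for the scale $\sigma_0$, and put $\eta=\sigma_0/\sigma$ and $\eta_0=\sigma_0/\sigma_1$. The posterior given $\sigma$ is the normalization $Q_\eta$ of $N_\eta(A)=\int_Ae^{\eta(\xi-U)}d\Lambda$. For all $\eta\in[\eta_0,1]$,
\[
N_\eta(A)\le N_{\eta_0}(A)+N_1(A),\qquad N_\eta(\Omega)\ge\tfrac12Z(1/\kappa)\min\{1,e^{\bar\xi}\}.
\]
The right sides do not involve $\eta$. The triple $(\Lambda,\eta_0U,\eta_0\xi)$ is regular with constants $(\eta_0\kappa,v)$, so $N_{\eta_0}$ satisfies a bound of the form \eqref{eq:numer}. It also satisfies the bound on $EN(B)$ in part (c). The proofs of parts (a) to (c) therefore apply to $E\sup_\eta Q_\eta$, with constants that also depend on $\eta_0$. This gives theorem \ref{t:rate} for any data-dependent choice or mixture of $\sigma$.

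\end{document}
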